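# Exact Bayesian Conditioning Fails for Quasilinear Partial Differential Equations, While Its Sequential Approximation Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian numerical method for a partial differential equation (PDE) conditions a prior on the equation at finitely many points. For nonlinear PDEs this posterior is intractable, and in practice one conditions on successive linearisations instead. This paper shows that the exact posterior can be wrong when its approximation is right. Consider a quasilinear parabolic equation in one space dimension, the minimally smooth Matérn tensor product prior, and a grid of $n$ times and $m$ locations with $n=o(m^2)$. Whenever the diffusivity varies with the solution, the exact posterior gives mass at most $e^{-cnm}$ to a fixed neighbourhood of a smooth solution. For the porous medium equation with $m\ge n$ it collapses to zero, even if the solution is the constant one. In contrast, on a periodic domain with a sufficiently fine spatial grid, the sequentially linearised method converges at second order and its credible intervals cover the solution.

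**Keywords.** disintegration • Matérn covariance • posterior consistency • probabilistic numerics • uncertainty quantification

## 1 Introduction

A numerical method sees a differential equation through finitely many evaluations, so it cannot determine the solution exactly. A *probabilistic numerical method* (PNM) reports what remains unknown as a probability distribution. Cockayne et al. (2019) call a PNM *Bayesian* if this distribution is the prior conditioned on the evaluations. For nonlinear equations such conditioning is rarely tractable, and approximate methods have been developed in its place (Chkrebtii et al., 2016; Tronarp et al., 2019).

Wang et al. (2021) proposed such a method for nonlinear PDEs. They place a Matérn tensor product prior on the solution, with just enough smoothness for the equation to make sense. At each time step they linearise the differential operator about the current prediction and perform a Gaussian update. The output is interpreted as an approximate posterior and assessed by experiment. Two questions are left open. Does the method converge, with meaningful error bars? And is it close to the exact posterior from which it takes its interpretation?

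This paper gives a positive answer to the first question and a negative answer to the second. The reason for the negative answer is that the exact posterior does not converge to the solution. This happens for a whole class of quasilinear equations, with the recommended prior, on ordinary grids, and for infinitely smooth solutions. The simplest example is

$$\partial_tu=\partial_x^2(u^2),\qquad u(0,\cdot)=1$$

on the circle, whose solution is $u\equiv1$. On an $n\times n$ grid, a draw from the exact posterior is close to *zero* at all but a vanishing fraction of the nodes. The sequential method, with the same prior and grid and a Taylor linearisation, has error $O(n^{-2})$.

Section 2 defines the two methods and discusses earlier work. The exact posterior is analysed in Section 3 and the sequential method in Section 4. Section 5 records what is not proved. Longer proofs are in the Appendix.

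## 2 Methods

Section 2.1 fixes the problem and the prior. The exact and approximate posteriors are defined in Sections 2.2 and 2.3.

### 2.1 Set-Up and Notation

Let $\Gamma$ be the circle $\mathbb T=\mathbb R/\mathbb Z$ or the interval $[0,1]$, and write $\mathbf jv=(v,\partial_xv,\partial_x^2v)$. For a smooth function $F$ of $z=(z_0,z_1,z_2)\in\mathbb R^3$, consider

$$Du:=\partial_tu-F(\mathbf ju)=f\ \text{ on }[0,T]\times\Gamma,\qquad u(0,\cdot)=g,\tag{1}$$

with Dirichlet conditions if $\Gamma=[0,1]$. Throughout, $u$ is a $C^\infty$ solution along which the equation is parabolic, meaning that $\partial_{z_2}F(\mathbf ju)>0$.

The times are $t_i=i\delta$ for $0\le i\le n-1$, where $\delta=T/(n-1)$. The $m$ locations $x_j$ are equally spaced with spacing $h$, and include the end points if $\Gamma=[0,1]$. The $N=nm$ pairs $(t_i,x_j)$ are the *nodes*. A node is *pinned* if $t_i=0$ or $x_j\in\partial\Gamma$. We write $\langle v\rangle$ for the average of $v$ over the nodes.

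The prior is

$$U\sim\mathcal{GP}\big(0,\ \sigma^2K_{p+1/2}(t-t')\,K_{q+1/2}(x-x')\big),\qquad p\ge1,\quad q\ge2,$$

where $p$ and $q$ are integers. Here $K_\nu$ is the Matérn correlation function with a fixed length-scale, periodised in space if $\Gamma=\mathbb T$. The *default prior* of Wang et al. (2021) has $(p,q)=(1,2)$. The amplitude $\sigma>0$ may depend on the grid but is bounded above. Let $H$ be the reproducing kernel Hilbert space for $\sigma=1$. It equals $H^{p+1}(0,T)\otimes H^{q+1}(\Gamma)$, with an equivalent norm (see Kanagawa et al., 2018).

Limits are taken along a sequence of grids with $n,m\to\infty$. The constants $c,C>0$, and those implicit in $\lesssim$, do not depend on the grid.

### 2.2 The Exact Posterior

The exact posterior $\Pi$ is the law of $U$ given

$$DU=f\ \text{ at every node},\qquad U=u\ \text{ at every pinned node}.\tag{2}$$

Conditional laws are defined only for almost all data, but here there is a canonical version. The nodal values of $(\mathbf jU,\partial_tU)$ have a Gaussian density $\pi$, by Lemma 1 below. Replacing $\partial_tU$ by $DU$ is a change of variables with unit Jacobian. We therefore give the nodal values $z$ of $\mathbf jU$, with the pinned entries held fixed, the density

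$$\Pi(\mathrm dz)\ \propto\ \pi\big(z,\,f+F(z)\big)\,\mathrm dz .\tag{3}$$

On a fixed grid the right side is dominated by a Gaussian function of $z$, uniformly in the data. Thus (3) can be normalised and depends continuously on the data. It is the unique continuous version of the disintegration used by Cockayne et al. (2019). It is also the limit of the posteriors obtained by adding vanishing Gaussian noise to (2).

### 2.3 The Sequential Approximation

We need the sequential method only for $\Gamma=\mathbb T$. Choose a smooth map $B=(B_0,B_1,B_2)\colon\mathbb R^3\to\mathbb R^3$ with $B_2=\partial_{z_2}F$. Let $\mu^0$ be the mean of $U$ given the initial data at the nodes. For $i=0,\dots,n-1$, put $w_i=\mu^i(t_i,\cdot)$ and

$$D_iv=\partial_tv-F(\mathbf jw_i)-B(\mathbf jw_i)\cdot\mathbf j(v-w_i).$$

Condition the current Gaussian process on $D_iU=f$ at the nodes of time $t_i$, and call the new mean $\mu^{i+1}$. These constraints are linearly independent, because each contains its own nodal value of $\partial_tU$. The output has mean $\mu^n$ and standard deviation $\sigma\,\mathrm{sd}(t,x)$, where $\mu^n$ and $\mathrm{sd}$ do not depend on $\sigma$.

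Our analysis depends on $B$ through an exponent $\theta$.

| Condition on $B$ | $\theta$ | Example |
|---|---|---|
| $B=\nabla F$ | $1$ | Taylor linearisation of any equation |
| $B_1=\partial_{z_1}F$ | $3/2$ | Burgers' equation, with $v\partial_xv$ replaced by $w_i\partial_xv$ |
| none | $2$ | porous medium equation, with $(\partial_xv)^2+v\partial_x^2v$ replaced by $\partial_xw_i\,\partial_xv+w_i\partial_x^2v$ |

The last two examples are the frozen-coefficient schemes of Wang et al. (2021). We take their predictive mean to use all data before $t_i$, and we read the first term of their $Q^{(1)}$ as $\partial_xw_i\,\partial_xv$. Their alternative $Q^{(2)}$, which was over-confident in experiments, violates $B_2=\partial_{z_2}F$.

### 2.4 Relation to Earlier Work

For noise-free nonlinear collocation, Chen et al. (2021) and Batlle et al. (2025) proved convergence of the minimum norm solution of the constraints. Chen et al. (2024) studied the conditioned measure for a fixed set of points, as the noise tends to zero. Gaudlitz and Wang (2026) proved posterior contraction and Bernstein–von Mises theorems for noisy evaluations at random points, under a truncated prior. Section 3 shows that such guarantees do not extend to noise-free conditioning with the default prior.

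The Jacobian factor that drives our negative results is an instance of the co-area formula. Xu et al. (2026) stress its role in sampling under hard constraints. The closest idea is due to Obermayr and Peharz (2026). They show, by determinant calculations and experiments, that a factor of this kind pushes unknown masses in an ordinary differential equation towards zero in Bayesian physics-informed networks. In our setting the equation has no unknown parameters, and we prove that the posterior for the solution itself fails under mesh refinement. That Bayes procedures can be inconsistent in infinite dimensions is classical (Diaconis and Freedman, 1986).

For ordinary differential equations, convergence rates were proved by Kersting et al. (2020) for Gaussian filters and by Tronarp et al. (2021) for the *maximum a posteriori* estimate. From the latter, and from Batlle et al. (2025), we take the idea of combining a minimum norm property with stability of the equation. Their comparison with the true solution is not available here, because $u$ does not satisfy the linearised constraints. Other sequential PNMs for PDEs appear in Krämer et al. (2022) and Weiland and Hennig (2026). We know of no earlier convergence theorem for the method of Section 2.3.

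## 3 Inconsistency of the Exact Posterior

In this section $\Gamma$ is either domain, and the equation is quasilinear:

$$F(z)=a(z_0)z_2+b_0(z_0)+b_1(z_0)z_1+b_2(z_0)z_1^2 .\tag{4}$$

This class contains every equation $\partial_tu=\partial_x(a(u)\partial_xu)+\partial_x\phi(u)+b_0(u)+f$ with smooth coefficients.

### 3.1 Why Not the Solution?

We begin informally. At the scale of the grid, the unpredictable part of $DU$ is mostly $a(U)$ times the unpredictable part of $\partial_x^2U$. A smooth $f$ shows no such roughness, and the posterior can explain this by making $a(U)$ small. Lowering $\langle\log a(U)\rangle$ by $s$ multiplies the likelihood by about $e^{snm}$.

To do so, $U$ must violate the equation between the nodes. Under the default prior this costs a factor of about $e^{-Cs^2\min(n,m)^2}$. The gain is linear in $s$ and the cost is quadratic, so some fixed $s>0$ is always preferred to the solution.

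The following comparison makes this precise. It is proved in Appendix A.2.

**Proposition 1.** *Let $F$ have the form (4), and assume one of the following.*

*(a) $W$ is a compact interval on which $a>0$, and $n=o(m^2)$.*

*(b) $W=\mathbb R$, $\inf a>0$, the functions $a,b_0,b_1,b_2$ and their first derivatives are bounded, and $n=o(m)$.*

*For each grid let $v\in H$ satisfy the constraints (2), have nodal values in $W$, and obey $\|v\|_H^2=O(\sigma^2N)$. Then, for every fixed $\gamma>0$,*

$$\Pi\Big(U\in W\text{ at all nodes},\ \ \langle\log a(U)\rangle\ge\langle\log a(v)\rangle+\gamma\Big)\le\exp\Big(-\gamma N+\frac{\|v\|_H^2}{2\sigma^2}+o(N)\Big).$$

### 3.2 Main Results

Our first theorem is proved in Appendix A.3.

**Theorem 1 (Inconsistency).** *Let $F$ have the form (4), and suppose that $a'(u)$ is not identically zero. Let $n=o(m^2)$ and*

$$\min\big(n^{2p},\,m^{2q-2}\big)=O(\sigma^2nm).\tag{5}$$

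*Then there are $\eta,c>0$ such that, for all sufficiently fine grids,*

$$\Pi\Big(\max_{\text{nodes}}|U-u|\le\eta\Big)\le e^{-cnm}.$$

*More generally, let $W$ be any compact interval on which $a>0$ and whose interior contains the range of $u$. Then such a bound holds for the event that $U\in W$ at all nodes and $\langle|U-u|\rangle\le\eta$.*

For the default prior with a fixed amplitude, (5) always holds, since $\min(n^2,m^2)\le nm$. For any smoother Matérn tensor product with a fixed amplitude, it holds once $m\ge n^{2p-1}$.

The second theorem identifies where the mass goes. It is proved in Appendix A.4.

**Theorem 2 (Collapse).** *Let $\eta>0$. In each case below there is $c>0$ such that the bound holds for all sufficiently fine grids.*

*(i) Let $F$ have the form (4), with coefficients as in Proposition 1(b). If $n^{2p}=o(\sigma^2nm)$, then*

$$\Pi\big(\langle\log a(U)\rangle\ge\log\inf a+\eta\big)\le e^{-cnm}.$$

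*(ii) Let $Du=\partial_tu-\partial_x^2(u^2)$. If $n^{2p}=O(\sigma^2nm)$, then*

$$\Pi\big(|U|>\eta\text{ at }\eta nm\text{ or more nodes}\big)\le e^{-cnm\log m}.$$

In both cases the conclusion is the same whatever the forcing, initial and boundary data. Part (i) concerns uniformly parabolic equations, so the failure is not caused by degeneracy or backward diffusion.

**Remark 1.** Consistency theorems of Doob's type allow an exceptional set of prior probability zero. There is no conflict with them, because the smooth functions form such a set.

## 4 Convergence of the Sequential Approximation

The sequential method fixes the coefficient of $\partial_x^2U$ before each update, so the mechanism of Section 3.1 is absent. The next theorem shows that the method converges, even for fully nonlinear equations. It is proved in Appendix A.5.

Let $d_i$ be the vector of nodal values of $f-D_i\mu^i$ at time $t_i$, and let $G_i$ be the corresponding predictive covariance matrix for $\sigma=1$. Put $\mathcal E=\sum_id_i^\top G_i^{-1}d_i$.

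**Theorem 3 (Convergence).** *Let $\Gamma=\mathbb T$, use the default prior, and fix $c_0>0$. There are $n_0$ and $C$ such that, for all $n\ge n_0$ and all $m\ge c_0n^\theta$,*

$$\|\mu^n-u\|_H\le\frac Cn,\qquad\sup_t\|\mu^n(t,\cdot)-u(t,\cdot)\|_{H^2(\mathbb T)}\le\frac C{n^2},\qquad\sup_{t,x}\mathrm{sd}(t,x)\le\frac Cn,$$

*and*

$$|\mu^n-u|\le\frac Cn\,\mathrm{sd}\quad\text{at every node}.\tag{6}$$

*Moreover, $\mathcal E\to\|u-K_{3/2}\otimes g\|_H^2$ as $n\to\infty$.*

In particular the uniform error is $O(n^{-2})$. There is no upper bound on $m$, so no CFL condition is needed.

Wang et al. (2021) assess calibration by the score $Z=\max|\mu^n-u|/(\hat\sigma\,\mathrm{sd})$, which we take over the unpinned nodes. Their displayed estimator is $\hat\sigma^2=\mathcal E/n$, while the maximiser of their predictive likelihood is $\mathcal E/(nm)$.

**Corollary 1 (Calibration).** *In the setting of Theorem 3, suppose that $u\ne K_{3/2}\otimes g$. Then $Z=O(n^{-1})$ for a fixed amplitude, $Z=O(n^{-1/2})$ for $\hat\sigma^2=\mathcal E/n$, and $Z=O(\sqrt{m/n})$ for $\hat\sigma^2=\mathcal E/(nm)$.*

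**Proof.** Combine (6) with the fact that $\mathcal E$ has a positive limit. ∎

With either of the first two amplitudes, central credible intervals of any fixed level eventually cover $u$ at all nodes simultaneously. Our final result puts the two methods side by side.

**Corollary 2 (Separation).** *Let $u>0$ be a smooth solution of $\partial_tu-\partial_x^2(u^2)=f$ on the circle, and use the default prior with a fixed amplitude. Take either the Taylor linearisation and $m\ge n$, or the frozen-coefficient linearisation and $m\ge n^2$. Under the sequential method, $\mathbb E\langle|U-u|^2\rangle=O(n^{-2})$. Under the exact posterior, $\mathbb E\langle\min(|U|,1)\rangle\to0$.*

**Proof.** The first claim follows from Theorem 3, and the second from Theorem 2(ii). ∎

## 5 Conclusion

Linearised PNMs are usually justified as tractable substitutes for the exact posterior. For quasilinear parabolic equations with the default prior, that justification fails. In the setting of Corollary 2, a perfect sampler for the exact posterior would replace a convergent method by one that converges to the wrong function. The sequential method needs its own error analysis, and Theorem 3 provides one.

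Several cases are not covered. All our results assume one space dimension and a smooth solution. Theorem 3 assumes periodic boundary conditions, and for frozen coefficients it does not reach $m\asymp n$. Theorems 1 and 2 say nothing about semilinear equations such as that of Burgers. Finally, for the default prior, (5) allows the amplitude $\sigma^2\asymp1/n$ of Wang et al. (2021) when $m\ge n^2$. It excludes amplitudes as small as $\sigma^2\asymp1/(nm)$, and we have not considered a hyper-prior on $\sigma$.

## A Appendix

For $k\ge0$, let $\chi_k\in C_c^\infty(-\tfrac12,\tfrac12)$ equal $y^k/k!$ near $y=0$. We write $\|\cdot\|_r$ for the $H^r$ norm in one variable and $|\cdot|$ for the Euclidean norm.

### A.1 The Prior at the Scale of the Grid

Put $\varsigma=\sigma\delta^{p+1/2}h^{q+1/2}$ and $\kappa=h^2/\delta$. Let $\xi(v)\in\mathbb R^{4N}$ collect the nodal values of

$$(\xi_0,\xi_1,\xi_2,\xi_3)=\varsigma^{-1}\big(v,\ h\partial_xv,\ h^2\partial_x^2v,\ \delta\partial_tv\big),$$

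and let $G$ be the covariance matrix of $\xi(U)$.

**Lemma 1.** *We have $G\succeq cI$. Moreover, $\log\det(I+G/R^2)\le\omega(R)N$ for all $R>0$, where $\omega$ is finite, does not depend on the grid, and tends to zero as $R\to\infty$.*

**Proof.** First consider one variable, with Hilbert space equivalent to $H^r$ and $M$ grid points $y_j$ of spacing $s\asymp1/M$. Define

$$\mathcal T\varphi=s^{1/2-r}\big(s^k\varphi^{(k)}(y_j)\big)_{0\le k<r,\ j}\in\mathbb R^{rM}.$$

The function $s^{r-1/2}\sum_{k,j}\xi_{kj}\chi_k((y-y_j)/s)$ is mapped to $\xi$ and has norm $\lesssim|\xi|$. Hence $\mathcal T\mathcal T^*\succeq cI$.

The Sobolev inequality on each cell gives $|\mathcal T\varphi|^2\lesssim M^{2r}\|\varphi\|_0^2+\|\varphi\|_r^2$. If $\varphi$ vanishes at $l-1$ equally spaced points, then $\|\varphi\|_0\lesssim l^{-r}\|\varphi\|_r$ by Rolle's theorem. By the min–max principle, the $l$th largest eigenvalue of $\mathcal T\mathcal T^*$ is therefore $\lesssim(rM/l)^{2r}$.

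The matrix $G$ is a principal submatrix of the Kronecker product of the two matrices $\mathcal T\mathcal T^*$, with $r=p+1$ and $r=q+1$. This gives $G\succeq cI$. Bounding the sum over eigenvalues by an integral gives the second claim with

$$\omega(R)=(p+1)(q+1)\int_0^1\!\!\int_0^1\log\big(1+CR^{-2}y_1^{-2p-2}y_2^{-2q-2}\big)\,\mathrm dy_1\mathrm dy_2 .$$

This tends to zero by dominated convergence. ∎

Both bounds pass to the covariance matrix of any subvector of $\xi(U)$, and to its conditional covariance given a disjoint subvector. Call these matrices *derived*. Their determinants all lie between $e^{-CN}$ and $e^{CN}$. We also have

$$Q(\xi):=\xi^\top G^{-1}\xi=\sigma^{-2}\min\{\|v\|_H^2:\xi(v)=\xi\}\le C|\xi|^2.\tag{7}$$

The next lemma uses the link between small balls and covering numbers due to Kuelbs and Li (1993).

**Lemma 2.** *For $\varepsilon\in(0,\tfrac12)$ and $C_1>0$, there is $R$ such that the following hold for large $N$.*

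*(a) A centred Gaussian vector with a derived covariance has norm at most $R\sqrt N$ with probability at least $e^{-\varepsilon N}$.*

*(b) The set $\{Q\le C_1N\}$ is covered by at most $e^{2\varepsilon N}$ balls of radius $R\sqrt N$.*

**Proof.** Choose $R_0$ with $\omega(R_0)\le\varepsilon$. For a vector $\xi$ as in (a),

$$e^{-\varepsilon N/2}\le\mathbb E\,e^{-|\xi|^2/(2R_0^2)}\le\mathbb P(|\xi|^2\le2R_0^2N)+e^{-N},$$

which proves (a).

Let $\mathcal B$ be the centred ball of radius $R_0\sqrt{2N}$. By symmetry of $\mathcal B$, the $\mathcal N(0,G)$ measure of $\xi+\mathcal B$ is at least $e^{-Q(\xi)/2}$ times that of $\mathcal B$. So a disjoint family of such balls with centres in $\{Q\le2\varepsilon N\}$ has at most $e^{2\varepsilon N}$ members. Doubling the radii in a maximal family covers $\{Q\le2\varepsilon N\}$, and a dilation gives (b). ∎

### A.2 Proof of Proposition 1

Let $W'$ be a slightly larger compact interval on which $a>0$, with $W$ in its interior. In case (b) let $W'=\mathbb R$. Write $\xi=(X,Y)$, where $Y$ consists of all entries of $\xi_2$ and the pinned entries of $\xi_0$.

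At a node put $(s_0,s_1,s_3)=(U,h\partial_xU,\delta\partial_tU)$. For $s_0\in W'$, the equation $DU=f$ reads

$$h^2\partial_x^2U=\frac{\kappa s_3-h^2f-h^2b_0(s_0)-hb_1(s_0)s_1-b_2(s_0)s_1^2}{a(s_0)}.\tag{8}$$

Where all nodal values lie in $W'$, the constraints (2) therefore take the form $Y=\Psi(X)$. Change variables in (3) from $\partial_x^2U$ to $\partial_tU$. On this region, $\Pi$ is then a constant multiple of

$$\nu(\mathrm dX)=\exp\Big(-N\langle\log a(U)\rangle-\tfrac12Q(X,\Psi(X))\Big)\mathrm dX .$$

We compare $\nu$ with $\Omega:=\int e^{-Q(X,0)/2}\mathrm dX\ge e^{-CN}$. The marginal density of $Y$ is largest at zero, so

$$\int e^{-Q(X,Y_0)/2}\,\mathrm dX\le\Omega\quad\text{for every }Y_0.\tag{9}$$

*Step 1: truncation.* By the determinant bounds,

$$\int_{Q(X,\Psi(X))>C_1N}e^{-Q(X,\Psi(X))/2}\,\mathrm dX\le e^{-C_1N/4}\int e^{-\min_YQ(X,Y)/4}\,\mathrm dX\le e^{-C_1N/4+CN}.$$

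Fix $C_1\ge9$ so large that this is at most $\Omega$ and that $Q(\xi(v))\le C_1N$. Let $\mathcal X$ be the set of $X$ with nodal values in $W$ and $Q(X,\Psi(X))\le C_1N$. Fix $\varepsilon\in(0,\frac12)$ and take $R$ from Lemma 2.

*Step 2: the constraint is nearly flat.* By (7), each $X\in\mathcal X$ comes from some $w\in H$ with $\|w\|_H\lesssim\sqrt N$. The functions $\partial_tw$, $\partial_xw$ and $\partial_x^2w$ are then uniformly $O(\sqrt N)$. Hence $\kappa|s_3|\lesssim h^2\sqrt N\to0$.

Also $s_1\to0$, uniformly over $\mathcal X$ and the nodes. In case (b) this follows from $h\sqrt N\to0$. In case (a) the nodal values of $w$ are bounded, so Taylor's formula between nodes $l$ cells apart gives $|s_1|\lesssim1/l+lh^2\sqrt N$ for each fixed $l$.

Moving $X$ by at most $R\sqrt N$ changes each $s_k$ by at most $\varsigma R\sqrt N\to0$. So there is $\vartheta\to0$ such that the $R\sqrt N$-neighbourhood of $\mathcal X$ lies in the convex set

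$$\{X:\ s_0\in W',\ |s_1|\le\vartheta,\ \kappa|s_3|\le\vartheta\ \text{ at all nodes}\}.$$

Since $\kappa\to0$, the gradient of (8) in $(s_0,s_1,s_3)$ is uniformly $o(1)$ on this set. The map $\Psi$ acts node by node, and its input and output are scaled by the same factor $\varsigma$. Its Lipschitz constant on this set is therefore $o(1)$.

*Step 3: upper bound.* Cover $\mathcal X$ by $e^{2\varepsilon N}$ balls of radius $R\sqrt N$. If $X,X_0\in\mathcal X$ lie in the same ball, then $|\Psi(X)-\Psi(X_0)|=o(\sqrt N)$. By (7) and the triangle inequality for $\sqrt Q$,

$$Q(X,\Psi(X_0))\le Q(X,\Psi(X))+o(N).$$

Apply (9) in each ball and add the contribution from Step 1. The event in the proposition has $\nu$-measure at most

$$\Omega\exp\big(-N\langle\log a(v)\rangle-\gamma N+2\varepsilon N+o(N)\big).\tag{10}$$

*Step 4: lower bound.* Let $\mathcal S=\{X:|X|\le R\sqrt N,\ Q(X,0)\le C_1N\}$. The measure $\Omega^{-1}e^{-Q(X,0)/2}\mathrm dX$ is the law of $X$ given $Y=0$. Under it, $Q(X,0)$ is chi-squared with at most $3N$ degrees of freedom, so it exceeds $C_1N$ with probability at most $2^{3N/2}e^{-9N/4}\le e^{-N}$. By Lemma 2(a), $\mathcal S$ has probability at least $e^{-2\varepsilon N}$ for large $N$.

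Write $\xi(v)=(X_v,\Psi(X_v))$, where $X_v\in\mathcal X$. For $X\in\mathcal S$, Step 2 gives

$$Q\big(X_v+X,\Psi(X_v+X)\big)\le Q\big(\xi(v)+(X,0)\big)+o(N),$$

and $\langle\log a\rangle$ changes by $o(1)$ between $X_v$ and $X_v+X$. When the quadratic form on the right is expanded, the cross term is odd in $X$. As $\mathcal S$ is symmetric and $\cosh\ge1$,

$$\nu(X_v+\mathcal S)\ge\Omega\exp\Big(-N\langle\log a(v)\rangle-\frac{\|v\|_H^2}{2\sigma^2}-2\varepsilon N-o(N)\Big).\tag{11}$$

The posterior probability of the event is at most the ratio of (10) to (11). Since $\varepsilon$ was arbitrary, the proof is complete. ∎

### A.3 Proof of Theorem 1

Let $v$ be smooth and equal to $u$ at the pinned nodes, and put $r=f-Dv$. Both of the functions

$$v^{\rm t}=v+\sum_i\delta\,\chi_1\Big(\frac{t-t_i}\delta\Big)r(t_i,x),\qquad v^{\rm x}=v-\sum_jh^2\chi_2\Big(\frac{x-x_j}h\Big)\frac{r}{a(v)}(t,x_j)\tag{12}$$

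satisfy (2), the second provided that $a(v)>0$. Indeed, among the nodal values of $(\mathbf jv,\partial_tv)$, the first correction alters only $\partial_tv$ and the second only $\partial_x^2v$. The summands have disjoint supports. With $k=\max(p,q)+1$, it follows that

$$\|v^{\rm t}-v\|_H\lesssim n^p\|r\|_{C^k},\qquad\|v^{\rm x}-v\|_H\lesssim m^{q-1}\|r/a(v)\|_{C^k}.\tag{13}$$

It suffices to prove the statement involving $W$. Choose a smooth $\psi$, vanishing at $t=0$ and on $\partial\Gamma$, with $\iint(a'/a)(u)\,\psi<0$. Put $v=u+s\psi$. There is $c_1>0$ such that, for each small fixed $s>0$ and all fine grids, $v$ takes values in $W$ and

$$\langle\log a(u)\rangle-\langle\log a(v)\rangle\ge4c_1s .$$

The residual $r$ is $O(s)$ in $C^k$. By (13) and (5), one of the two functions in (12), call it $\tilde v$, satisfies

$$\frac{\|\tilde v\|_H^2}{2\sigma^2}\le C_2s^2N+o(N),$$

with $C_2$ independent of $s$. Fix $s$ with $C_2s\le c_1$.

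The function $\log a$ is Lipschitz on $W$. For small $\eta$, the event in the theorem therefore implies $\langle\log a(U)\rangle\ge\langle\log a(\tilde v)\rangle+3c_1s$. Proposition 1 bounds its probability by $\exp(-2c_1sN+o(N))$. ∎

### A.4 Proof of Theorem 2

Let $\psi$ be a smooth cut-off that equals one at $t=0$ and on $\partial\Gamma$, and is supported in thin strips along these sets. The strips are fixed, with a width that depends on $\eta$.

*Part (i).* Choose $z_*$ with $\log a(z_*)\le\log\inf a+\eta/4$, and put $v=\psi u+(1-\psi)z_*$. If the strips are thin enough, then $\langle\log a(v)\rangle\le\log\inf a+\eta/2$ on fine grids. By (13), $\|v^{\rm t}\|_H^2=O(n^{2p})=o(\sigma^2N)$. The hypothesis also gives $n=o(m)$. Apply Proposition 1(b) to $v^{\rm t}$ with $\gamma=\eta/2$.

*Part (ii).* Here $F(z)=2z_1^2+2z_0z_2$. The hypothesis gives $n=O(m)$, so $\kappa=O(1/m)$. By (3), $\Pi$ is proportional to the measure $\nu$ with density $e^{-Q(\xi)/2}$ in the free entries of $(\xi_0,\xi_1,\xi_2)$. The remaining coordinate at each node is

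$$\xi_3=\varsigma^{-1}\delta\,\big(f+F(\mathbf jU)\big)=\frac{2U}\kappa\,\xi_2+\varsigma^{-1}\delta\big(f+2(\partial_xU)^2\big).$$

For an upper bound, fix $(\xi_0,\xi_1)$. Write $Q=Q_{01}+Q'$, where $Q_{01}$ is the marginal quadratic form of $(\xi_0,\xi_1)$ and $Q'$ is that of the conditional law of $(\xi_2,\xi_3)$. Let $G'$ be the conditional covariance. Then $\int e^{-Q'/2}\mathrm d\xi_2$ equals $(2\pi)^N(\det G')^{1/2}$ times a value of the conditional density of $\xi_3-\mathrm{diag}(2U/\kappa)\xi_2$.

This Gaussian vector has covariance at least $c\,\mathrm{diag}(1+4U^2/\kappa^2)$. On the event in the theorem, once $\kappa<2\eta$,

$$\int e^{-Q'/2}\,\mathrm d\xi_2\le e^{CN}\prod_{\text{nodes}}\Big(1+\frac{4U^2}{\kappa^2}\Big)^{-1/2}\le e^{CN}\Big(\frac\kappa{2\eta}\Big)^{\eta N}.$$

The integral of $e^{-Q_{01}/2}$ over the free entries is at most $e^{CN}$. So the event has $\nu$-measure at most $e^{CN}\kappa^{\eta N}$.

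For a lower bound on the total mass, take $v=\psi u$, with at most $\eta N/6$ nodes in the support of $\psi$. Then $Q(\xi(v^{\rm t}))=O(N)$. Starting from $\xi(v^{\rm t})$, vary each free entry of $(\xi_0,\xi_1,\xi_2)$ by at most $\kappa$ at nodes in the support of $\psi$, and by at most $1$ elsewhere.

- In the support, $\mathbf jU$ changes by $O(\varsigma\kappa h^{-2})=O(\varsigma/\delta)$. Since $\mathbf jv$ is bounded, $\xi_3$ changes by $O(1)$.
- Outside the support, $\mathbf jv=0$ and so $|F(\mathbf jU)|\le4\varsigma^2h^{-2}$. Thus $\xi_3$ changes by at most $4\delta\varsigma h^{-2}=O(1)$.

By (7), $Q=O(N)$ throughout this box, whose volume is at least $\kappa^{\eta N/2}$. The total mass of $\nu$ is therefore at least $e^{-CN}\kappa^{\eta N/2}$. The event has probability at most $e^{CN}\kappa^{\eta N/2}\le e^{-cN\log m}$. ∎

### A.5 Proof of Theorem 3

We take $\sigma=1$ and $\delta$ small, and recall that $h\lesssim\delta^\theta\le\delta$. The proof bounds the error in $H$ by the past linearisation defects, bounds the next defect by that error, and closes the loop by induction.

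**Hilbert space structure.** Let $V$ be the reproducing kernel Hilbert space of the spatial kernel. For smooth $\varphi$ we have $(\varphi,\psi)_V=(\mathcal A\varphi,\psi)_{L^2}$, where $\mathcal A$ is a constant-coefficient operator of order six. Let $1/\lambda$ be the temporal length-scale. The state-space form of $K_{3/2}$ (Hartikainen and Särkkä, 2010) gives

$$\|v\|_H^2=\|v(0)\|_V^2+\lambda^{-2}\|\partial_tv(0)\|_V^2+\frac1{4\lambda^3}\int_0^T\|(\partial_t+\lambda)^2v\|_V^2\,\mathrm dt.\tag{14}$$

Let $P_k$ keep $v$ and $\partial_tv$ on $[0,t_k]$ and continue $v$ by solving $(\partial_t+\lambda)^2v=0$. By (14), $P_k$ is an orthogonal projection.

Put $B^i=B(\mathbf jw_i)$, and let $L_iv$ be the restriction of $\partial_tv(t_i)-B^i\cdot\mathbf jv(t_i)$ to the spatial grid. Say that $v$ *has data* $(\rho_0,\dots,\rho_k)$ if $v(0)$ vanishes on the grid and $L_iv=\rho_i$ for $i\le k$. The projection $P_k$ preserves data.

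Let $\mathcal N_k$ consist of the elements of $P_kH$ with zero data. The usual description of Gaussian conditioning as an orthogonal projection gives

$$\mu^{k+1}\in P_kH,\qquad\mu^{k+1}\perp\mathcal N_k,\qquad\mathrm{sd}(t,x)=\sup\{|v(t,x)|:v\in\mathcal N_{n-1},\ \|v\|_H\le1\}.\tag{15}$$

**Spatial norms.** Let $I$ denote piecewise linear interpolation on the grid. Put $|\varphi|_r=\|I\varphi\|_r$ for $r=0,1$, and $|\varphi|_\infty=\max_j|\varphi(x_j)|$. We use the standard bounds

$$\|\varphi-I\varphi\|_r\lesssim h\|\varphi\|_{r+1},\qquad|\varphi|_1\lesssim\|\varphi\|_1,\qquad|\varphi|_\infty^2\lesssim|\varphi|_0|\varphi|_1,\qquad|\varphi\psi|_1\lesssim|\varphi|_1|\psi|_1 .$$

If $\varphi$ vanishes on the grid, Rolle's theorem gives

$$\|\varphi\|_r\lesssim h^{3-r}\|\varphi\|_3\quad(r=0,1,2),\qquad|\partial_x\varphi|_\infty\lesssim h^{3/2}\|\varphi\|_3.\tag{16}$$

Cutting the Fourier series at frequency $\delta^{-1/2}$ splits any $\varphi\in H^r$ as $\varphi^\flat+\varphi^\sharp$, with

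$$\|\varphi^\flat\|_{r+1}\lesssim\delta^{-1/2}\|\varphi\|_r,\qquad\|\varphi^\sharp\|_{r-1}\lesssim\delta^{1/2}\|\varphi\|_r.\tag{17}$$

We measure spatial errors in the norm

$$\|\varphi\|_*=\inf_{\varphi=\varphi^\flat+\varphi^\sharp}\Big\{\frac{\|\varphi^\flat\|_4}\delta+\frac{\|\varphi^\sharp\|_2}{h+\delta^2}\Big\}+\frac{|\mathbf j\varphi|_1}{\delta^{1/2}}+\|\varphi\|_3 ,$$

where the infimum is over all decompositions. The preceding bounds and $h\lesssim\delta$ give

$$\|\varphi\|_2+|\mathbf j\varphi|_0\lesssim\delta\|\varphi\|_*,\qquad\|\varphi\|_*\lesssim\min\big(\delta^{-1}\|\varphi\|_4,\ \delta^{-3/2}\|\varphi\|_3,\ h^{-1}\|\varphi\|_3\big).\tag{18}$$

**Three linear estimates.** Put $\bar B^i=B(\mathbf ju(t_i))$ and $A_i\varphi=\bar B^i\cdot\mathbf j\varphi$. The operators $A_i$ are uniformly elliptic and have uniformly smooth coefficients. In Lemmas 3–5 we assume that

$$|B^i-\bar B^i|_1\le\delta\quad\text{for }0\le i\le k.\tag{19}$$

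We consider data of the form $\rho_i=\alpha_i+\beta_i$ on the grid, where $\alpha_i\in H^3$, $\beta_i$ is a grid function, and $\beta_0=0$. Their size is

$$M_k^2=\sum_{i=0}^k\big(\delta^{-1}\|\alpha_i\|_3^2+\delta^{-3}|\beta_i|_1^2\big).$$

**Lemma 3.** *Some $v\in H$ has these data and satisfies $v(0)=0$, $\|v\|_H\lesssim M_k$ and $\|v(t_i)\|_3\lesssim\delta^{3/2}M_k$ for all $i$.*

**Proof.** Fix a constant $\gamma$ so large that $\gamma-A_i\colon H^3\to H^1$ is invertible, uniformly in $i$. For a grid function $\beta$, put $z=(\gamma-A_i)^{-1}I\beta$. On the grid,

$$\gamma z-B^i\cdot\mathbf jz=\beta+(\bar B^i-B^i)\cdot\mathbf jz .$$

By (19), the last term has $|\cdot|_1$ norm $\lesssim\delta|\beta|_1$. A Neumann series therefore gives $z_i$ with $\gamma z_i-B^i\cdot\mathbf jz_i=\beta_i$ on the grid and $\|z_i\|_3\lesssim|\beta_i|_1$. The function

$$v=\sum_{i\le k}\Big[\chi_0\Big(\frac{t-t_i}\delta\Big)z_i+\delta\,\chi_1\Big(\frac{t-t_i}\delta\Big)(\gamma z_i+\alpha_i)\Big]$$

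has all the stated properties. ∎

**Lemma 4.** *Every $v\in H$ with these data satisfies $\|v(t_i)\|_*\lesssim S:=\|v\|_H+M_k$ for $i\le k$.*

**Proof.** Write $v_i=v(t_i)$ and $\bar\partial v_i=(v_i-v_{i-1})/\delta$. Both $\|v(t)\|_3$ and $\|\partial_tv(t)\|_3$ are $\lesssim S$ for all $t$.

*The initial time.* By (16), $\|v_0\|_2+|\mathbf jv_0|_0\lesssim hS$. The function $z=\partial_tv(0)-\alpha_0$ has $\|z\|_3\lesssim S$ and equals $B^0\cdot\mathbf jv_0$ on the grid. Hence $\|z\|_0\lesssim hS$, and interpolation gives $\|z\|_1\lesssim h^{2/3}S$. Solving the grid identity for $\partial_x^2v_0$ gives $|\mathbf jv_0|_1\lesssim h^{2/3}S\lesssim\delta^{1/2}S$. This proves the case $i=0$.

*Reduction to a backward Euler scheme.* Let $\Lambda=1-\partial_x^2$, $y=\Lambda^{-1}I\Lambda v$ and $\zeta=v-y$. Then $\Lambda\zeta=(1-I)\Lambda v$, so $\partial_x^2\zeta=\zeta$ on the grid, and

$$\|\zeta_i\|_2+\|\bar\partial\zeta_i\|_2+|\mathbf j\zeta_i|_1\lesssim hS,\qquad|\mathbf jv_i|_1\lesssim\|y_i\|_3+hS.\tag{20}$$

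For $i\ge1$ put $\tau_i=\bar\partial v_i-\partial_tv(t_i)$. By Taylor's formula, $\delta\sum_i\|\tau_i\|_3^2\lesssim\delta^2S^2$. We have

$$\bar\partial y_i-A_iy_i=\tau_i+\alpha_i+\omega_i,\qquad\text{where}\quad\omega_i:=\partial_tv(t_i)-\alpha_i-\bar\partial\zeta_i-A_iy_i .$$

On the grid, $\omega_i=\beta_i+(B^i-\bar B^i)\cdot\mathbf jv_i+\bar B^i\cdot\mathbf j\zeta_i-\bar\partial\zeta_i$. By (19) and (20), $|\omega_i|_1\lesssim|\beta_i|_1+\delta\|y_i\|_3+hS$.

Moreover, $\omega_i/\bar B^i_2$ is the sum of the piecewise linear function $\Lambda y_i$ and a function of $H^2$ norm $\lesssim S$. So it differs from its interpolant by $O(hS)$ in $H^1$, and

$$\|\omega_i\|_1\lesssim|\beta_i|_1+\delta\|y_i\|_3+hS.\tag{21}$$

*Energy estimates.* Suppose that $\bar\partial\phi_i-A_i\phi_i=\psi_i$ for $1\le i\le k$. Test with $\Lambda^{r+1}\phi_i$, and apply Gårding's inequality and the discrete Grönwall inequality. For $r=1$ and $r=3$ this gives

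$$\max_i\|\phi_i\|_{r+1}^2+\delta\sum_{i\ge1}\|\phi_i\|_{r+2}^2\lesssim\|\phi_0\|_{r+1}^2+\delta\sum_{i\ge1}\|\psi_i\|_r^2 .$$

Let $y^\flat$ solve the scheme with source $\tau_i+\alpha_i$ and $y^\flat_0=0$. Taking $r=3$ gives $\max_i\|y^\flat_i\|_4\lesssim\delta S$.

The remainder $y^\sharp=y-y^\flat$ has source $\omega_i$ and satisfies $\|y^\sharp_0\|_2\lesssim hS$. Taking $r=1$ and using (21),

$$\max_i\|y^\sharp_i\|_2^2+\delta\sum_{i\ge1}\|y^\sharp_i\|_3^2\lesssim(h+\delta^2)^2S^2+\delta^3\sum_{i\ge1}\|y^\sharp_i\|_3^2 .$$

For small $\delta$ the last term is absorbed on the left. The decomposition $v_i=y^\flat_i+(y^\sharp_i+\zeta_i)$ now bounds the infimum in $\|v_i\|_*$. Also $\|y_i\|_3\lesssim\delta S+\delta^{-1/2}(h+\delta^2)S\lesssim\delta^{1/2}S$, so (20) bounds $|\mathbf jv_i|_1$ as required. ∎

**Lemma 5.** *For $v\in\mathcal N_k$ we have $|(u,v)_H|\lesssim\delta\|v\|_H$. If $k=0$, then $\delta$ may be replaced by $h$.*

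**Proof.** In the inner product given by (14), the integral stops at $t_k$. Move $\mathcal A$ onto the smooth function $u$ and integrate by parts twice in time. This gives

$$|(u,v)_H|\lesssim\sup_{t\le t_k}\|v(t)\|_0+\|\partial_tv(0)\|_0+\|\partial_tv(t_k)\|_0 .$$

By Lemma 4 and (18), $\|v(t_i)\|_0+|\mathbf jv(t_i)|_0\lesssim\delta\|v\|_H$. Between grid times, $v$ changes by $O(\delta\|v\|_H)$. Since $L_iv=0$, we also have $\|\partial_tv(t_i)\|_0\lesssim|\mathbf jv(t_i)|_0+h\|v\|_H$. This proves the first claim. For $k=0$, use (16) in place of Lemma 4. ∎

**The induction.** Put $e_i=w_i-u(t_i)$ and $E^k=\mu^{k+1}-P_ku$. The function $E^k$ has data

$$\rho_i=F(\mathbf jw_i)-F(\mathbf ju(t_i))-B^i\cdot\mathbf je_i=\ell_0e_i+\ell_1\partial_xe_i+R_i .$$

Here $\ell_j=(\partial_{z_j}F-B_j)(\mathbf ju(t_i))$ is smooth, and $R_i$ vanishes to second order in $\mathbf je_i$. There is no linear term in $\partial_x^2e_i$, because $B_2=\partial_{z_2}F$. Whenever $|\mathbf je_i|_\infty\le1$, Taylor's theorem gives

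$$|R_i|_\infty\lesssim|\mathbf je_i|_\infty^2,\qquad|R_i|_1\lesssim|\mathbf je_i|_\infty|\mathbf je_i|_1,\qquad|B^i-\bar B^i|_1\lesssim|\mathbf je_i|_1.\tag{22}$$

We prove by induction on $k$ that (19) holds and that the $\rho_i$ can be split so that

$$S_k:=(\delta^2+M_k^2)^{1/2}\le\delta^{3/4}.$$

For $k=0$, we have $\mu^0=K_{3/2}\otimes w_0$, where $w_0$ is the interpolant of $g$ with least $V$ norm. Thus $e_0$ vanishes on the grid and is orthogonal to $w_0$ in $V$. By (16),

$$\|e_0\|_3^2\lesssim|(g,e_0)_V|\lesssim\|e_0\|_0\lesssim h^3\|e_0\|_3 .$$

So $\|e_0\|_3\lesssim h^3$. By (16) and (22), condition (19) holds and $|\rho_0|_\infty\lesssim h^{9/2}$. Take $\alpha_0=\sum_j\rho_0(x_j)\chi_0((x-x_j)/h)$. Then $\|\alpha_0\|_3\lesssim h^{3/2}$, so $M_0\lesssim h$ and $S_0\lesssim\delta$.

Now assume the claim for $k$. By (15), the projection of $E^k$ onto $\mathcal N_k$ equals that of $-u$, which Lemma 5 controls. The orthogonal component has the least norm among functions with the same data, which Lemma 3 controls. Together with Lemma 4, this gives

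$$\|E^k\|_H+\max_{i\le k}\|E^k(t_i)\|_*\lesssim S_k,\qquad\|E^0\|_H\lesssim h.\tag{23}$$

For $k<n-1$, write $e_{k+1}=E^k(t_{k+1})+(P_ku-u)(t_{k+1})$. The last term is $O(\delta^2)$ in $H^4$. For the first term we use

$$\|E^k(t_{k+1})-2E^k(t_k)+E^k(t_{k-1})\|_3\lesssim\delta^{3/2}\|E^k\|_H\quad(k\ge1),\qquad\|E^0(t_1)-E^0(0)\|_3\lesssim\delta h .$$

By (18) and (23), it follows that $\|e_{k+1}\|_*\lesssim S_k$. In particular,

$$|\mathbf je_{k+1}|_1\lesssim\delta^{1/2}S_k\le\delta^{5/4},\qquad|\mathbf je_{k+1}|_\infty\lesssim\delta^{3/4}S_k .$$

By (22), condition (19) holds at $k+1$, and $|R_{k+1}|_1\lesssim\delta^{5/4}S_k^2\le\delta^2S_k$.

Next we split $\rho_{k+1}$ so that

$$\|\alpha_{k+1}\|_3\lesssim\delta S_k,\qquad|\beta_{k+1}|_1\lesssim\delta^2S_k.\tag{24}$$

Write $e_{k+1}=e^\flat+e^\sharp$, with $\|e^\flat\|_4\lesssim\delta S_k$ and $\|e^\sharp\|_2\lesssim(h+\delta^2)S_k$. Assign $R_{k+1}$ to $\beta_{k+1}$ and $(\ell_0+\ell_1\partial_x)e^\flat$ to $\alpha_{k+1}$. The remaining term $(\ell_0+\ell_1\partial_x)e^\sharp$ is treated according to $\theta$.

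- If $\theta=1$, it vanishes.
- If $\theta=3/2$, then $\ell_1=0$ and its $H^2$ norm is $\lesssim\delta^{3/2}S_k$. Split it between $\alpha_{k+1}$ and $\beta_{k+1}$ using (17) with $r=2$.
- If $\theta=2$, its $H^1$ norm is $\lesssim\delta^2S_k$. Assign it to $\beta_{k+1}$.

This proves (24), and hence $S_{k+1}^2\le(1+C\delta)S_k^2$. Iterating from $k=0$ gives $S_{k+1}\le e^{CT}S_0\lesssim\delta$. For small $\delta$ this is at most $\delta^{3/4}$, which closes the induction.

**Completion of the proof.** Since $P_{n-1}$ is the identity, $E:=E^{n-1}=\mu^n-u$. By (23) and (18), $\|E\|_H\lesssim\delta$ and $\|E(t_i)\|_2\lesssim\delta^2$. Between grid times, $E$ changes in $H^3$ by $O(\delta\|E\|_H)=O(\delta^2)$. This proves the two error bounds. The same reasoning, applied to $\mathcal N_{n-1}$ through Lemma 4 and (15), gives $\mathrm{sd}\lesssim\delta$.

For (6) we need a lower bound on $\mathrm{sd}$. Let $i\ge1$ and consider

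$$\chi_0\Big(\frac{t-t_i}\delta\Big)+\delta\,\chi_1\Big(\frac{t-t_i}\delta\Big)\bar B^i_0 .$$

This function equals $1$ at time $t_i$ and has norm $\lesssim\delta^{-3/2}$. Its only nonzero datum is $\bar B_0^i-B_0^i$. By (19) and Lemma 3, this datum is removed by a correction of norm $O(\delta^{-1/2})$ whose values at time $t_i$ are $O(\delta)$. The result lies in $\mathcal N_{n-1}$, so $\mathrm{sd}(t_i,x)\gtrsim\delta^{3/2}$.

Now let $v$ be given by Lemma 3 for the data of $E$. Then $E-v$ lies in $\mathcal N_{n-1}$ and has norm $\lesssim\delta$. For $i\ge1$,

$$|E(t_i,x)|\lesssim|v(t_i,x)|+\delta\,\mathrm{sd}(t_i,x)\lesssim\delta^{5/2}+\delta\,\mathrm{sd}(t_i,x)\lesssim\delta\,\mathrm{sd}(t_i,x).$$

At the initial nodes $E$ vanishes. This proves (6).

Finally, $d_i^\top G_i^{-1}d_i=\|\mu^{i+1}-\mu^i\|_H^2$, and these increments are mutually orthogonal. Hence $\mathcal E=\|\mu^n-\mu^0\|_H^2\to\|u-K_{3/2}\otimes g\|_H^2$. ∎
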